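# A short proof of the Pennington–Worah law for nonlinear random matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gram matrix of $Y=f(WX)$, with Gaussian weights $W$, Gaussian data $X$ and an entrywise activation $f$, is the basic model of a neural network layer at initialization. Pennington and Worah found a quartic equation for the Stieltjes transform of its limiting spectrum. Existing proofs enumerate graphs, sum cumulants, or analyze quadratic forms in the dependent columns of $Y$. We give a short, self-contained proof that does none of these things. The equation has two nonconstant terms. We obtain one by deleting a single entry of $X$ and the other by deleting a single row. No limit theorem from random matrix theory is used. The proof gives almost sure convergence for every centered activation that is square integrable against the Gaussian measure.

**Keywords:** Random features, random matrix theory, resolvent method.

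## 1. Introduction

A neural network begins training with random weights, and in a random feature model the hidden weights stay random throughout (Rahimi and Recht, 2007). In both settings, the conditioning of a layer is described by the eigenvalues of $M=\frac1mYY^T$, where $Y=f(WX)$. When the input dimension, the width and the sample size grow proportionally, finding these eigenvalues is a problem in random matrix theory. It is not a classical one, because the entries of $Y$ are dependent and $f$ does not respect matrix multiplication.

Pennington and Worah (2017) solved it for Gaussian $W$ and $X$. The limiting spectrum depends on $f$ through just two numbers, and its Stieltjes transform obeys a one-line equation. Their derivation passes through high-dimensional integrals and an enumeration of outer-planar graphs. Here we derive the equation directly.

### 1.1 Our contribution

We write $f(x)=ax+h(x)$, where $h$ is orthogonal to the affine functions under the Gaussian measure. This splits a resolvent trace into two parts, and each part turns out to be one term of the equation.

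* **The nonlinear part (Lemma 2).** After a rotation, we vary one entry $g$ of $X$. To leading order, the relevant resolvent entry is a multiple of $f(g)$ plus an affine function of $g$. Multiplying by $h(g)$ and averaging removes the affine function, so we never have to compute it.
* **The linear part (Lemma 3).** Deleting one row of $X$ changes $Y/\sqrt m$ by a matrix of rank one, up to an error of vanishing norm. This gives a scalar linear equation.

Apart from elementary Gaussian calculations, the probabilistic inputs are the central limit theorem in $\mathbb R^4$ and the bounded differences inequality.

### 1.2 Applications of our results

The proof covers all activations allowed by Pennington and Worah, including discontinuous and rapidly growing ones. It needs two Gaussian moments where they assume all. It also produces the equation in a monotone form, which selects the correct root and shows how the optimal ridge objective depends on the activation (Section 5).

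### 1.3 Related work

Benigni and Péché (2021) extended the moment method to sub-Gaussian $W$ and $X$ with analytic $f$, and Péché (2019) related the limit to an information-plus-noise model. Kanazawa (2026) treats complex features by Hermite expansion and graph counting. Piccolo and Schröder (2021) gave a resolvent proof based on the joint cumulants of the entries of $Y$ along cycles of every length.

The shortest earlier route that we know conditions on one factor, say $W$, and views $M$ as a sample covariance matrix (Louart et al., 2018; Fan and Wang, 2020; Chouard, 2023). It has four ingredients:

1. concentration of quadratic forms in the vector $f(Wx)$, which uses a bound on $\|W\|$;
2. a deformed Marchenko–Pastur theorem for vectors with dependent coordinates, as in Bai and Zhou (2008);
3. an approximation of the covariance matrix of $f(Wx)$;
4. the Marchenko–Pastur law for $WW^T$.

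One then eliminates an auxiliary transform, and an approximation argument is still needed for irregular $f$. Our two lemmas replace the four ingredients and the elimination. On the other hand, these works allow more general data, whereas we use the rotation invariance of the Gaussian model.

The closest work in technique is that of Cheng and Singer (2013) on symmetric kernel matrices, whose method was adapted to random features by Hastie et al. (2022) and Mei and Montanari (2022). We take several ideas from it: splitting off a Gaussian direction to expose a rank-one perturbation, bounding an operator norm by a fourth moment, approximating $f$ in $L^2$, and concentrating the trace through low-rank changes. Cheng and Singer start from a Schur complement, and they analyze the resulting nonlinear quadratic form with orthogonal polynomials. The step that we have not seen elsewhere is Lemma 2, which together with the splitting of the trace removes that quadratic form from the argument. The decomposition $f=ax+h$ goes back to Bussgang (1952), and expanding a resolvent in one entry is standard for matrices with independent entries (Khorunzhy et al., 1996).

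## 2. Preliminaries

### 2.1 Notation

Let $X\in\mathbb R^{n_0\times m}$ and $W\in\mathbb R^{n_1\times n_0}$ have jointly independent entries $X_{k\mu}\sim\mathcal N(0,\sigma_x^2)$ and $W_{ik}\sim\mathcal N(0,\sigma_w^2/n_0)$. All limits are taken as $n_0\to\infty$ with

$$\frac{n_0}{m}\to\phi\in(0,\infty),\qquad \frac{n_0}{n_1}\to\psi\in(0,\infty).$$

The letter $g$ denotes a standard Gaussian variable. The activation $f:\mathbb R\to\mathbb R$ is any Borel function with

$$\mathbf E f(\sigma_w\sigma_x g)=0,\qquad \mathbf E f(\sigma_w\sigma_x g)^2<\infty. \tag{1}$$

We set $Z=WX$, $Y=f(Z)$ entrywise, and $M=\frac1mYY^T$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Constants $C$ do not depend on $n_0$.

### 2.2 Spectral density and the Stieltjes transform

Let $\rho_M=\frac1{n_1}\sum_j\delta_{\lambda_j(M)}$ be the empirical spectral distribution of $M$. A finite measure $\rho$ on $[0,\infty)$ has Stieltjes transform

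$$G(z)=\int\frac{\rho(d\lambda)}{z-\lambda}.$$

This function is analytic off the support of $\rho$ and determines $\rho$. We denote the transform of $\rho_M$ by $G_M$.

### 2.3 Resolvent identities

To a real $n_1\times m$ matrix $A$ we attach the matrices

$$Q=(I+AA^T)^{-1},\qquad \tilde Q=(I+A^TA)^{-1},\qquad H=QA=A\tilde Q.$$

By the singular value decomposition, each has norm at most $1$, and

$$\langle A,H\rangle=n_1-\operatorname{tr}Q=m-\operatorname{tr}\tilde Q. \tag{2}$$

Let $Q',\tilde Q',H'$ be attached to a second matrix $A'$, and put $D=A-A'$. Then

$$Q-Q'=Q(A'A'^T-AA^T)Q'=-HD^TQ'-QDH'^T, \tag{3}$$

$$H-H'=Q\big[A(I+A'^TA')-(I+AA^T)A'\big]\tilde Q'=QD\tilde Q'-HD^TH'. \tag{4}$$

Equation 3, applied also to the transposed matrices, gives

$$\|Q-Q'\|_F\le2\|D\|_F,\qquad \|\tilde Q-\tilde Q'\|_F\le 2\|D\|_F. \tag{5}$$

It also shows that $Q-Q'$ has rank at most $2\operatorname{rank}D$. Since $0\preceq Q,Q'\preceq I$, we have $\|Q-Q'\|\le1$. Therefore

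$$|\operatorname{tr}\tilde Q-\operatorname{tr}\tilde Q'|=|\operatorname{tr}Q-\operatorname{tr}Q'|\le 2\min\big(\sqrt{n_1}\,\|D\|_F,\ \operatorname{rank}D\big). \tag{6}$$

## 3. The Stieltjes transform of $M$

### 3.1 Main result

**Theorem 1.** *Let $f$ satisfy Equation 1, and put*

$$\eta=\mathbf E f(\sigma_w\sigma_xg)^2,\qquad \zeta=\big[\mathbf E\,g f(\sigma_w\sigma_xg)\big]^2.$$

*Almost surely, $\rho_M$ converges weakly to a deterministic probability measure $\rho$. Its Stieltjes transform $G$ is the limit of $\mathbf E G_M$ on $\mathbb C\setminus[0,\infty)$. At every $z\ne0$ outside the support of $\rho$,*

$$G(z)=\frac\psi zP\Big(\frac1{z\psi}\Big)+\frac{1-\psi}z, \tag{7}$$

*where $P=P(t)$ satisfies*

$$P=1+(\eta-\zeta)tP_\phi P_\psi+\frac{\zeta tP_\phi P_\psi}{1-\zeta tP_\phi P_\psi}, \tag{8}$$

*with $P_\phi=1+(P-1)\phi$ and $P_\psi=1+(P-1)\psi$. For $t<0$, $P(t)$ is the only real solution with $P\le1$ and $P_\phi,P_\psi\ge0$. These values determine $\rho$.*

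Equations 7 and 8 are Theorem 1 of Pennington and Worah (2017). They write $\zeta=[\sigma_w\sigma_x\mathbf Ef'(\sigma_w\sigma_xg)]^2$. Gaussian integration by parts turns this into our expression, which needs no derivative.

### 3.2 Limiting cases

If $\eta=\zeta$, then $f$ is linear almost everywhere and only Lemma 3 contributes. Equation 8 becomes $P-1=\zeta tPP_\phi P_\psi$, the cubic for a product of two Gaussian matrices (Dupic and Pérez Castillo, 2014).

If $\zeta=0$, only Lemma 2 contributes. Taking $\eta=1$ and $c=\phi/\psi$, we get $czG^2+(1-c-z)G+1=0$. Thus the law of Marchenko and Pastur (1967) comes out of the proof as a special case.

## 4. Proof of Theorem 1

### 4.1 Splitting the trace

Replacing $f$ by $f(\sigma_w\sigma_x\,\cdot)$, we assume $\sigma_w=\sigma_x=1$. Fix $\gamma>0$ and take

$$\epsilon=(\gamma m)^{-1/2},\qquad A=\epsilon Y,$$

so that $Q=\gamma(M+\gamma I)^{-1}$. Define

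$$p=\frac1{n_0}\langle A,H\rangle,\qquad \alpha=\frac1{n_0}\operatorname{tr}Q,\qquad \beta=\epsilon^2\operatorname{tr}\tilde Q,\qquad s=\alpha\beta.$$

These variables are nonnegative and bounded uniformly in $n_0$ and $f$. By Equation 2,

$$0\le p\le\frac{\min(n_1,m)}{n_0},\qquad s=\frac1\gamma\Big(\frac{n_1}{n_0}-p\Big)\Big(1-\frac{n_0}mp\Big). \tag{9}$$

We need one more relation between $p$ and $s$. Put $a=\mathbf E\,gf(g)$ and $h(x)=f(x)-ax$. Then $a^2=\zeta$ and

$$\mathbf Eh(g)=\mathbf E\,gh(g)=0,\qquad \mathbf E\,h(g)f(g)=\mathbf Eh(g)^2=\eta-\zeta. \tag{10}$$

In particular $\eta\ge\zeta$. We split $p=p_{\rm non}+p_{\rm lin}$, where

$$p_{\rm non}=\frac\epsilon{n_0}\langle h(Z),H\rangle,\qquad p_{\rm lin}=\frac{a\epsilon}{n_0}\langle Z,H\rangle.$$

Call $f$ *regular* if it satisfies Equation 1 and is $C^2$ with $f'$ and $f''$ bounded. In that case $a=\mathbf Ef'(g)$.

### 4.2 Deleting one entry

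**Lemma 2.** *If $f$ is regular, then $\mathbf Ep_{\rm non}=(\eta-\zeta)\,\mathbf Es+o(1)$.*

**Proof.** The law of $Z$ is invariant under permutations of the rows and, separately, of the columns. With $\kappa=n_1/(\gamma n_0)$, this gives

$$\mathbf Ep_{\rm non}=\kappa\,\mathbf E\big[h(Z_{11})H_{11}/\epsilon\big],\qquad \mathbf Es=\kappa\,\mathbf E\big[Q_{11}\tilde Q_{11}\big], \tag{11}$$

and

$$\mathbf E(H_{11}/\epsilon)^2=\frac\gamma{n_1}\mathbf E\|H\|_F^2\le\gamma. \tag{12}$$

In this proof, $\approx$ means that the difference of the two sides tends to zero in $L^2$.

Choose an orthogonal matrix $O$, depending only on the first row of $W$, so that the first row of $WO$ is $(r,0,\dots,0)$ with $r\ge0$. Replace $(W,X)$ by $(WO,O^TX)$. This does not change $Z$. The matrix $X$ and the other rows of $W$ keep their joint law and are independent of $r$. Moreover, $\mathbf E(r-1)^2\le\mathbf E(r^2-1)^2=2/n_0$.

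Let $u$ be the first column of $W$, so that $u_1=r$ and $u_j\sim\mathcal N(0,1/n_0)$ for $j\ge2$. Put $g=X_{11}$, and let $Z'$ be the product $WX$ with this entry of $X$ set to zero. Then $g$ is independent of $(u,Z')$, and

$$Z=Z'+g\,ue_1^T,\qquad Z'_{11}=0,\qquad Z_{11}=rg.$$

For $A'=\epsilon f(Z')$ we have $D=\epsilon\Delta e_1^T$, where $\Delta_j=f(Z'_{j1}+gu_j)-f(Z'_{j1})$. Since $|\Delta|\le C|g||u|$, we have $\mathbf E|\Delta|^4\le C$.

Set $b_1=0$ and $b_j=u_jf'(Z'_{j1})$ for $j\ge2$. Then

$$\Delta\approx\big(f(g)-f(0)\big)e_1+g\,b. \tag{13}$$

Indeed, by Taylor's theorem the squared norm of the error is at most $Cg^2(r-1)^2+Cg^4\sum_{j\ge2}u_j^4$, which has mean $O(1/n_0)$.

The $(1,1)$ entry of Equation 4 reads

$$H_{11}/\epsilon=H'_{11}/\epsilon+(Q\Delta)_1\tilde Q'_{11}-H_{11}\,\Delta^TH'e_1.$$

The last term is at most $|H_{11}||\Delta|$ in absolute value. It is $\approx0$ by Cauchy–Schwarz, because $\mathbf EH_{11}^4\le\mathbf EH_{11}^2\le\gamma\epsilon^2$. By Equation 5, replacing $Q$ by $Q'$ in the middle term costs at most $2\epsilon|\Delta|^2\approx0$. Inserting Equation 13, we find

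$$H_{11}/\epsilon\approx L_0+L_1g+Q'_{11}\tilde Q'_{11}\,f(g), \tag{14}$$

where $L_0=H'_{11}/\epsilon-f(0)Q'_{11}\tilde Q'_{11}$ and $L_1=(Q'b)_1\tilde Q'_{11}$. All three coefficients are integrable and independent of $g$.

Since $h$ is Lipschitz, $h(Z_{11})\approx h(g)$. Using Equations 12, 14 and 10 in turn,

$$\mathbf E\big[h(Z_{11})H_{11}/\epsilon\big]=\mathbf E\big[h(g)H_{11}/\epsilon\big]+o(1)=(\eta-\zeta)\,\mathbf E\big[Q'_{11}\tilde Q'_{11}\big]+o(1).$$

Finally $Q'_{11}\tilde Q'_{11}\approx Q_{11}\tilde Q_{11}$ by Equation 5, and Equation 11 gives the claim. ∎

### 4.3 Deleting one row

**Lemma 3.** *If $f$ is regular, then $\mathbf Ep_{\rm lin}=\mathbf E\dfrac{\zeta s}{1+\zeta s}+o(1)$.*

**Proof.** We return to the unrotated $W$ and $X$. Let $u$ be the first column of $W$, and let $v^T$ be $\epsilon$ times the first row of $X$. Their entries have variances $1/n_0$ and $\epsilon^2=O(1/n_0)$. The matrix $\epsilon Z$ is the sum of $n_0$ i.i.d. matrices, the first of which is $uv^T$. By symmetry,

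$$\mathbf Ep_{\rm lin}=\mathbf E\theta,\qquad\text{where }\theta=a\,u^THv.$$

Now put $Z'=Z-uv^T/\epsilon$ and $A'=\epsilon f(Z')$. Then $u$, $v$ and $Z'$ are independent, and $\|D\|_F\le C|u||v|$.

*The perturbation is nearly of rank one.* Let $B_{i\mu}=f'(Z'_{i\mu})-a$. Taylor's theorem gives

$$D=a\,uv^T+K+R,\qquad K_{i\mu}=u_iB_{i\mu}v_\mu,\qquad |R_{i\mu}|\le Cu_i^2v_\mu^2/\epsilon.$$

Here $\mathbf E\|R\|_F^2=O(1/n_0)$. For $K$ we have

$$\begin{aligned}\mathbf E\|K\|^4\le\mathbf E\operatorname{tr}(KK^T)^2&=\sum_{i,j,\mu,\nu}\mathbf E[u_i^2u_j^2v_\mu^2v_\nu^2]\;\mathbf E[B_{i\mu}B_{j\mu}B_{j\nu}B_{i\nu}]\\&\le C\,\big|\mathbf E[B_{11}B_{21}B_{22}B_{12}]\big|+C/n_0.\end{aligned}$$

The last step holds because the first factor is $O(n_0^{-4})$, the entries of $B$ are bounded, and only $O(n_0^3)$ terms have $i=j$ or $\mu=\nu$.

The vector $(Z'_{11},Z'_{21},Z'_{22},Z'_{12})$ is $n_0^{-1/2}$ times a sum of $n_0-1$ independent copies of a fixed centered random vector with identity covariance. By the central limit theorem, $\mathbf E[B_{11}B_{21}B_{22}B_{12}]\to(\mathbf Ef'(g)-a)^4=0$. Writing $\simeq$ when a difference tends to zero in probability, we conclude that

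$$\|D-a\,uv^T\|\simeq0. \tag{15}$$

*The scalar equation.* Given $Z'$, the Gaussian forms $u^TQ'u$, $v^T\tilde Q'v$ and $u^TH'v$ have means $\operatorname{tr}Q'/n_0$, $\epsilon^2\operatorname{tr}\tilde Q'$ and $0$. Their variances are $2\|Q'\|_F^2/n_0^2$, $2\epsilon^4\|\tilde Q'\|_F^2$ and $\epsilon^2\|H'\|_F^2/n_0$, each of which is $O(1/n_0)$. Equation 6 lets us drop the primes from the normalized traces, so

$$u^TQ'u\simeq\alpha,\qquad v^T\tilde Q'v\simeq\beta,\qquad u^TH'v\simeq0. \tag{16}$$

Apply $u^T(\cdot)u$ to Equation 3 and $u^T(\cdot)v$ to Equation 4. Since $|u|$ and $|v|$ are bounded in probability, Equations 15 and 16 give

$$u^TQu\simeq\alpha(1-\theta),\qquad u^THv\simeq a\beta\,u^TQu.$$

Hence $\theta\simeq\zeta s(1-\theta)$. As $\zeta s\ge0$, it follows that $\theta\simeq\zeta s/(1+\zeta s)$. We may take expectations because $|\theta|\le|a||u||v|$ is bounded in $L^2$. ∎

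### 4.4 General activations

**Lemma 4.** *For every $f$ satisfying Equation 1,*

$$\mathbf E\Big[p-(\eta-\zeta)s-\frac{\zeta s}{1+\zeta s}\Big]\to0. \tag{17}$$

**Proof.** For regular $f$, add Lemmas 2 and 3. For general $f$ and $0<\delta<1$, choose a regular $f_\delta$ with $\mathbf E(f-f_\delta)(g)^2\le\delta^2$. A smooth compactly supported approximation of $f$, minus its Gaussian mean, will do. Passing from $f$ to $f_\delta$ changes $a$ and $\sqrt\eta$ by at most $\delta$.

The entries of $Z$ have heavier tails than $g$, so we truncate. Let $r_i$ be the norm of row $i$ of $W$. Given $W$, we have $Z_{i\mu}\sim\mathcal N(0,r_i^2)$. Let $\Omega$ be the event that

$$|r_i^2-1|\le n_0^{-1/3}\quad\text{and}\quad|Z_{i\mu}|\le n_0^{1/6}\qquad\text{for all }i,\mu.$$

The estimate $\mathbf E(r_i^2-1)^8=O(n_0^{-4})$, the Gaussian tail bound and a union bound show that $\mathbf P(\Omega)\to1$. If $|r^2-1|\le n_0^{-1/3}$ and $|x|\le n_0^{1/6}$, then the ratio of the $\mathcal N(0,r^2)$ and $\mathcal N(0,1)$ densities at $x$ is

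$$r^{-1}e^{x^2(r^2-1)/(2r^2)}\le r^{-1}e^{1/(2r^2)}\le2$$

for large $n_0$. Consequently

$$\mathbf E\big[\mathbf 1_\Omega\,\|\epsilon f(Z)-\epsilon f_\delta(Z)\|_F^2\big]\le2\epsilon^2n_1m\,\delta^2=2n_1\delta^2/\gamma.$$

Using Equation 6 on $\Omega$ and the boundedness of $p$ off $\Omega$, we get $\mathbf E|p(f)-p(f_\delta)|\le C\delta+o(1)$, with $C$ independent of $\delta$. By Equation 9, the bracket in Equation 17 is a uniformly Lipschitz function of $(p,\eta,\zeta)$ on the bounded range in question. Its expectation for $f$ is therefore at most $C\delta+o(1)$ in absolute value. Let $\delta\to0$. ∎

### 4.5 Passing to the limit

The bounded differences inequality (McDiarmid, 1989) states the following. If a function $F$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\mathbf P(|F-\mathbf EF|\ge\delta)\le2\exp(-2\delta^2/(Nc^2))$.

Changing one row of $W$ or one column of $X$ changes $A$ by a matrix of rank at most one. By Equations 2 and 6, it changes $p$ by at most $2/n_0$. Taking $N=n_1+m$ and applying the Borel–Cantelli lemma, we get $p-\mathbf Ep\to0$ almost surely.

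By Equations 9 and 17 and bounded convergence, every limit point $x$ of $\mathbf Ep$ lies in $J=[0,\min(1/\phi,1/\psi)]$ and solves

$$x=(\eta-\zeta)S(x)+\frac{\zeta S(x)}{1+\zeta S(x)},\qquad S(x)=\frac{(1-\phi x)(1-\psi x)}{\gamma\psi}. \tag{18}$$

The right side of the first equation is nonincreasing on $J$. Hence the solution in $J$ is unique, and we call it $p_\gamma$. Thus $p\to p_\gamma$ almost surely. Equation 18 also gives $p_\gamma\le\eta S(p_\gamma)\le\eta/(\gamma\psi)$.

Almost surely, then, for all rational $\gamma>0$,

$$\int\frac\gamma{\gamma+\lambda}\,\rho_M(d\lambda)=\frac1{n_1}\operatorname{tr}Q\ \longrightarrow\ 1-\psi p_\gamma\ \ge\ 1-\frac\eta\gamma.$$

Letting $\gamma\to\infty$ shows that every vague limit point of $\rho_M$ has mass one. The same display fixes its Stieltjes transform at the negative rationals, and hence everywhere by analyticity. So $\rho_M$ converges weakly, almost surely, to a deterministic probability measure $\rho$. Bounded convergence gives $\mathbf EG_M\to G$ on $\mathbb C\setminus[0,\infty)$.

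Define $P$ by Equation 7. For any $\gamma>0$, take $z=-\gamma$ and $t=1/(z\psi)$. Then $zG(z)=1-\psi p_\gamma$, so

$$P(t)=1-p_\gamma,\qquad tP_\phi P_\psi=-S(p_\gamma).$$

Under this substitution Equation 18 is exactly Equation 8, and the condition $x\in J$ reads $P\le1$ and $P_\phi,P_\psi\ge0$. Clearing the denominator gives

$$\big(P-1-(\eta-\zeta)tP_\phi P_\psi\big)\big(1-\zeta tP_\phi P_\psi\big)=\zeta tP_\phi P_\psi.$$

This identity extends from $z<0$ to $\mathbb C\setminus[0,\infty)$ by analyticity, and to positive $z$ outside the support of $\rho$ by continuity. It rules out $\zeta tP_\phi P_\psi=1$, so we may divide and recover Equation 8 at all these points. This proves Theorem 1. ∎

## 5. Applications

Pennington and Worah observed that activations with smaller $\zeta$ memorize random labels better. They measured the residual error of ridge regression. For the full ridge objective, penalty included, the monotonicity can be read off from Equation 18. Let $y\sim\mathcal N(0,I_m)$ be independent of $W$ and $X$, and set

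$$L^*=\min_{w\in\mathbb R^{n_1}}\Big\{\frac1m|y-Y^Tw|^2+\gamma|w|^2\Big\}.$$

**Corollary 5.** *We have $\mathbf EL^*\to1-\phi p_\gamma$. For fixed positive $\gamma,\phi,\psi,\eta$, this limit is strictly increasing in $\zeta\in[0,\eta]$.*

**Proof.** Solving the quadratic problem gives $L^*=\frac1my^T\tilde Qy$. By Equation 2, $\mathbf EL^*=1-\frac{n_0}m\mathbf Ep$, which has the stated limit.

The right side of the first equation in (18) equals $\eta S-(\zeta S)^2/(1+\zeta S)$. This is strictly decreasing in $\zeta$ whenever $S>0$. We have $S(p_\gamma)>0$, since $S(p_\gamma)=0$ would force $p_\gamma=0$, while $S(0)>0$. The same right side is nonincreasing in $x$, so raising $\zeta$ strictly lowers $p_\gamma$. ∎

## 6. Conclusions

Each nonconstant term of the Pennington–Worah equation comes from one perturbation of the data. The term in $\eta-\zeta$ is the response of the resolvent to one entry of $X$, and the rational term in $\zeta$ is its response to one row. Equation 14 shows why the nonlinear part of $f$ enters only through its variance: the dependence between entries of $Y$ contributes an affine function of $g$, and $h$ is orthogonal to every such function.
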